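# Hitting times govern distributed ADMM with conservative averaging over directed networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed ADMM of Rokade and Kalaimani replaces exact averaging by a broadcast inner loop that preserves the sum of the agents' values. We determine how fast such a loop can be on each directed graph. Call a deterministic broadcast protocol *conservative* if it preserves sums and nonnegativity on every strongly connected network, whatever the agents have been told about that network. We prove that the output of every $t$-round conservative protocol is obtained by moving its input along a simple random walk stopped by time $t$. This holds even for nonlinear protocols with unlimited memory and messages. Averaging to relative $\ell^1$ accuracy $\epsilon$ therefore needs $H_\epsilon$ rounds, where $H_\epsilon$ is a hitting time for sets containing at least an $\epsilon$ fraction of the $n$ agents. A suitably tuned linear protocol with two-scalar messages attains accuracy $8\epsilon$ in $O(H_\epsilon\log^2(1/\epsilon))$ rounds. For $\mu$-strongly convex, $L$-smooth objectives, penalty $\rho\le\sqrt{\mu L}$ and sufficiently high accuracy, the worst-case cost of ADMM with the best conservative inner loop is $(L/\rho)H_{1/n}$ rounds on every graph, up to logarithmic factors.

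## I. Introduction

We study the communication needed to solve

$$\min_{x\in\mathbb R^m}\ \sum_{i=1}^n f_i(x) \tag{P1}$$

when $f_i$ is held by agent $i$ and the agents broadcast over a directed graph. The Alternating Direction Method of Multipliers (ADMM) reduces (P1) to local minimizations and one network-wide average per iteration.

Over directed graphs, this average has been computed by push-sum [6] run to a tolerance [4], and by finite-time ratio consensus [5]. Rokade and Kalaimani [1] instead run $B$ rounds of linear updates with the balancing weights of [2]. Their inner loop preserves the sum of its inputs however early it is stopped, so the dual iterates always remain feasible. Their convergence theorem takes $B$ proportional to $1/\log(1/\delta)$, where $\delta<1$ is an unquantified contraction factor of the weight matrix. Yi and Freris [3] use the same loop with gradient steps and obtain an explicit dependence on the condition number, again in terms of $\delta$. These results leave open what the loop costs on a given graph, and how much a better loop with the same guarantee could save.

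The closest results on such limitations differ from ours as follows.

- Exponentially slow examples are known for particular linear iterations [7]. Liang et al. [8] prove a lower bound for linear-span methods on a specially constructed mixing matrix. Our bound holds on each graph and assumes no linearity.
- The theory of anonymous networks [9]–[11] determines what can be computed, and recent work gives sharp worst-case running times [12], [13]. With no constraint on intermediate outputs, agents that know their out-degrees can stabilize on the average in $O(n)$ rounds [12]. We show that conservation leads to a different time scale.

Our contributions are the following.

- We characterize the outputs of conservative protocols exactly, as stopped random walks (Theorem 1). A one-sided version needs only a bounded $\ell^p$ gain on all networks, for some $p<\infty$.
- We obtain an exact formula for the optimal conservative averaging time of every graph. We also give a protocol that matches it up to a factor $O(\log^2(1/\epsilon))$ in time and a factor $8$ in accuracy (Theorem 2). Neither factor depends on the graph.
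- For $\rho\le\sqrt{\mu L}$ and high accuracy, we determine the round complexity of ADMM with conservative inner loops on every graph, up to logarithmic factors (Theorem 3).
- At high accuracy, suitably rescaled balancing weights are within a factor $O(n^3\log(n/\epsilon))$ of optimal on every graph (Proposition 2). On the directed cycle they lose a factor of order $n$, up to logarithms.

Section II defines the model and Section III gives the protocol. Section IV states the results and outlines the main proof. Section V contains examples and Section VI concludes. The results of Sections III and IV are proved in the appendix.

**Notation:** Let $\mathbf 1$ be the all-ones vector, $e_a$ the $a$th unit vector, $J=\mathbf 1\mathbf 1^T/n$ and $\bar x=\mathbf 1^Tx/n$. We write $x(S)=\sum_{i\in S}x_i$. Inequalities, powers, maxima and rounding act entrywise on vectors. The Euclidean and Frobenius norms are $\|\cdot\|$. The $\ell^p$ norm and its induced matrix norm are $\|\cdot\|_p$.

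## II. Problem Formulation

A *network* is a strongly connected directed graph $G=(V,E)$ with $n\ge2$ agents and no loops or parallel edges. We write $j\to i$ if $j$ sends to $i$, and $d_j$ for the out-degree of $j$.

**Assumption 1.** Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

Let $X\in\mathbb R^{n\times m}$ have rows $x_i$, and let $f(X)=\sum_if_i(x_i)$. Starting from zero, the iteration of [1] is

$$\begin{aligned}
X^{k+1}&=\operatorname*{argmin}_X\ f(X)+\langle A^k,X\rangle+\tfrac\rho2\|X-Y^k\|^2,\\
Y^{k+1}&=\operatorname{Avg}(X^{k+1}),\\
A^{k+1}&=A^k+\rho(X^{k+1}-Y^{k+1}).
\end{aligned}\tag{1}$$

Here Avg is a $B$-round inner loop applied to each column. Every row of $X^*$ is the solution of (P1), and $A^*=-\nabla f(X^*)$.

**Definition 1 (Protocol).** Agent $i$ starts with an input $x_i\in\mathbb R$, its out-degree and a *label*. In each synchronous round, it broadcasts its state to its out-neighbours. It then computes a new state from its old state and the multiset of states received. After $t$ rounds, it outputs a function $y_i$ of its state. The rules are arbitrary deterministic functions, common to all agents.

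A label may hold a name, a random seed, weights from earlier iterations or a description of the whole graph.

**Definition 2 (Conservation and gain).** A protocol is *conservative* if $y\ge0$ and $\mathbf 1^Ty=\mathbf 1^Tx$ for every network, every labelling and every $x\ge0$. It has *$\ell^p$ gain $K$* if $\|y\|_p\le K\|x\|_p$ in all these cases.

Thus a protocol may use prior knowledge to gain speed, but its guarantee must hold even when that knowledge is wrong. In (1), we allow the protocol and the labels to change with $k$.

The inner loop of [1] repeats the update

$$\zeta_i\leftarrow(1-d_iw_i)\zeta_i+\sum_{j\to i}w_j\zeta_j,\qquad
w_i\leftarrow\frac12\Big(w_i+\frac1{d_i}\sum_{j\to i}w_j\Big).\tag{2}$$

It is conservative once each weight is clipped to $[0,1/d_i]$. Clipping changes no run whose weight matrices are nonnegative, which is what the small initial weights in [1], [2] ensure.

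A protocol is *$\epsilon$-accurate* on a labelled network if $\|y-\bar x\mathbf 1\|_1\le\epsilon\|x\|_1$ for all $x\ge0$. Let $T_\epsilon(G)$ be the least number of rounds in which some conservative protocol is $\epsilon$-accurate on $G$ under some labelling.

Let $\xi_0,\xi_1,\dots$ be the simple random walk along the edges of $G$. Its column-stochastic matrix $P$ has $P_{ij}=1/d_j$ for $j\to i$. Let $\mathbb P_a$ denote its law when $\xi_0=a$, and let $\tau_S=\min\{s\ge0:\xi_s\in S\}$.

A *stopping kernel of horizon $t$* is a matrix $R_{ia}=\mathbb P_a(\xi_\sigma=i)$, where $\sigma\le t$ is a randomized stopping time. These kernels form a polytope $\mathcal K_t(G)$.

**Definition 3 (Hitting time).** For $0<\epsilon\le1/2$, let $H_\epsilon$ be the least $t$ such that

$$\mathbb P_a(\tau_S\le t)\ge\frac{|S|}{2n}\quad\text{for all }a\in V\text{ and all }S\subseteq V\text{ with }|S|\ge\epsilon n.$$

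We write $H=H_{1/n}$. Then $1\le H_\epsilon\le H$, and $H_\epsilon=H$ for $\epsilon\le1/n$.

## III. Algorithm

Like push-sum, our protocol moves a value together with a weight. Push-sum finishes by dividing one by the other, which does not preserve the sum. We instead let each agent collect nearly one unit of weight, together with the value that comes with it. This is a staged version of the classical filling scheme for Markov chains [14], [15].

Agent $i$ holds a moving pair $(u_i,v_i)$ and a parked pair $(\hat u_i,\hat v_i)$. It uses two operations.

- **Push** takes one round and replaces $(u_i,v_i)$ by $\sum_{j\to i}(u_j,v_j)/d_j$.
- **Fill**$(c)$ transfers the fraction $\min\{1,(c-\hat v_i)/v_i\}$ of the moving pair to the parked pair. It does nothing if $v_i=0$.

> **Algorithm 1.** Averaging at agent $i$, with integer parameters $t,r\ge1$.
>
> 1. Set $(u_i,v_i)=(x_i,1)$ and $(\hat u_i,\hat v_i)=(0,0)$.
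> 2. Repeat $r$ times: perform $16t$ pushes, then replace the moving pair by the mean of its values after these pushes.
> 3. For each stage $\ell=1,\dots,r$: perform Fill$(1-2^{-\ell})$, then perform $2rt$ pushes, each followed by Fill$(1-2^{-\ell})$.
> 4. Output $y_i=u_i+\hat u_i$.

The algorithm uses no labels and takes $2r(r+8)t$ rounds. The transferred fractions lie in $[0,1]$ and do not depend on $x$. Hence $y=Mx$ for a nonnegative column-stochastic matrix $M$, and the algorithm is conservative for every choice of $t$ and $r$.

**Lemma 1.** *Let $0<\epsilon\le1/2$, $t\ge H_\epsilon$ and $r=\lceil\log_2(1/\epsilon)\rceil$. Then $\|M-J\|_1\le8\epsilon$.*

The proof is in Appendix A.

## IV. Main Results

**Theorem 1.** *Let $y$ be the output of a $t$-round protocol on a labelled network $G$ with input $x\ge0$.*

1. *If the protocol has $\ell^p$ gain $K$, where $1\le p<\infty$, then $|y|^p\le K^pRx^p$ for some $R\in\mathcal K_t(G)$.*
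2. *If the protocol is conservative, then $y=Rx$ for some $R\in\mathcal K_t(G)$.*

*In both cases $R$ may depend on $x$. Conversely, for each $R\in\mathcal K_t(G)$, some $t$-round conservative protocol outputs $Rx$ for all $x$ on $G$ with distinct labels.*

**Theorem 2.** *For every network $G$ and $0<\epsilon\le1/2$,*

$$T_\epsilon(G)=\min\{t:\ \|R-J\|_1\le\epsilon\ \text{ for some }R\in\mathcal K_t(G)\}.$$

*Moreover, with $r=\lceil\log_2(1/\epsilon)\rceil$,*

$$T_\epsilon(G)\ge H_\epsilon,\qquad T_{8\epsilon}(G)\le2r(r+8)H_\epsilon.$$

**Theorem 3.** *Consider (1) on any network $G$, with conservative $B$-round inner loops.*

1. *Let $0<\rho\le L$ and $0<\epsilon\le1/2$. Suppose that $\|X^k-X^*\|_1\le\epsilon/2$ on each of the $n$ scalar problems $f_i(x)=\frac L2(x-b_i)^2$ with $b\in\{e_1,\dots,e_n\}$. Then*
$$kB\ge\frac{L}{144\rho}H_\epsilon.$$
2. *Let $0<\rho\le\sqrt{\mu L}$ and $0<\epsilon\le\rho/(4Ln^{3/2})$. Let $\mathcal N$ be the least value of $kB$, over all $k$, $B$ and such inner loops, that guarantees*
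$$\|X^k-X^*\|\le\epsilon\,\|X^*-A^*/\rho\|$$
*on all problems satisfying Assumption 1. Then, for an absolute constant $C$,*
$$\frac{L}{144\rho}H\ \le\ \mathcal N\ \le\ C\,\frac L\rho\,H\log^3(1/\epsilon).$$
*The upper bound is attained by Algorithm 1 with $t=H$ and $r=O(\log(1/\epsilon))$.*

*Remark 1.* The convergence theorem of [1] requires $\rho<\mu/4$. In that range, at the accuracy of part 2, every conservative inner loop needs at least $\kappa H/36$ rounds, where $\kappa=L/\mu$. Algorithm 1 with $\rho=\sqrt{\mu L}$ needs $O(\sqrt\kappa\,H\log^3(1/\epsilon))$ rounds. Its loop length depends on $\epsilon$, and we do not claim exact convergence for a fixed $B$.

The lower bound persists under weaker guarantees.

**Proposition 1.** *Let $0<\epsilon\le1/2$.*

1. *A protocol with $\ell^p$ gain $K$, $1\le p<\infty$, that is $(\epsilon/2)$-accurate on $G$ uses at least $H_\epsilon/\lceil(2K)^pn^{p-1}\rceil$ rounds.*
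2. *Suppose conservation is required only on networks with at most $N$ agents, where $N\ge2n$. Then $\epsilon$-accuracy on $G$ needs at least $\frac14\min\{H_\epsilon,\ \epsilon\lfloor N/(2n)\rfloor\}$ rounds.*

*Remark 2.* Some dependence on $N$ is necessary. Agents that can trust a size bound can wait until the method of [12] has stabilized and then output the exact average. Similarly, Theorem 1 does not cover protocols that preserve the sum only when a supplied diameter bound is correct or the names are distinct. Section V-C shows that, for anonymous updates of the kind used in [1], even a trusted description of the graph does not remove the obstruction.

The next result bounds what can be gained by abandoning balancing weights.

**Proposition 2.** *Initialize (2) with $w_i=1/(2|E|)$. The limiting weight matrix $W$ satisfies*

$$\|W-J\|_2\le1-\frac1{8n^3H}.$$

*Hence, for $\epsilon\le1/n$, iterating $W$ is $\epsilon$-accurate after $O(n^3\log(n/\epsilon))\,T_\epsilon(G)$ rounds.*

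We now outline the proof of Theorem 1. Given a reward vector $g\ge0$, the best expected reward from stopping the walk within $s$ steps satisfies

$$g^0=g,\qquad g^{s+1}=\max\{g,\ P^Tg^s\}.\tag{3}$$

The same recursion also counts agents. Suppose we want a network in which $g_i$ agents behave exactly like agent $i$ of $G$ for $t$ rounds. Each copy of $j$ can supply messages to $d_j$ others, so about $g^t_j$ copies of $j$ suffice. Applying the gain bound to this larger network compares the protocol's reward with the optimal stopping reward. Convex duality then produces the kernel $R$.

The use of indistinguishable copies goes back to covering and fibration arguments [9], [10]. The new step is to choose their numbers by (3). Particle representations of conservative cellular automata [17] are similar in spirit.

## V. Examples

### A. Directed cycle

The directed cycle is the large-diameter test case of [1]. Here $H=n-1$, so Algorithm 1 is $\epsilon$-accurate in $O(n\log^2(1/\epsilon))$ rounds.

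Balancing weights on the cycle equal a constant $w$, and $W$ has an eigenvalue of modulus $|1-w+we^{2\pi\mathrm i/n}|\ge\cos(\pi/n)$. For $n\ge3$, iterating $W$ therefore needs $\Omega(n^2\log(1/\epsilon))$ rounds, whatever the value of $w$.

### B. Graphs with given degree and diameter

If $G$ has diameter $D$ and out-degrees at most $d$, then $\mathbb P_a(\tau_S\le D)\ge d^{-D}$ for every nonempty $S$. Lemma 2 in Appendix B gives $H\le Dd^D$.

This is nearly attained by a variant of the skewed example in [8]. For $d\ge3$ and $D\ge2$, take agents $c_1,\dots,c_d,z_0,\dots,z_{D-1}$ with the following edges.

- Each $c_i$ sends to the other $c$'s and to $z_0$.
- For $j<D-1$, agent $z_j$ sends to $c_1,\dots,c_{d-1}$ and to $z_{j+1}$.
- Agent $z_{D-1}$ sends to all the $c$'s.

All out-degrees equal $d$, and the diameter is $D$. A walk from $c_1$ can be at $z_{D-1}$ only if its last $D$ steps entered $z_0,\dots,z_{D-1}$ in turn. It thus hits $z_{D-1}$ by time $t$ with probability at most $td^{-D}$, so

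$$H\ge\frac{d^D}{2(d+D)}.$$

Push-sum, whose output is $y_i=(P^tx)_i/(P^t\mathbf 1)_i$, is fast on this graph. Any two agents share at least $d-2$ out-neighbours, so $P$ contracts zero-sum vectors by $2/d$ in $\ell^1$. Any two agents are joined by a walk of length exactly $D+1$, since spare steps can be spent among the $c$'s. For $t\ge D+1$, all entries of $P^t$ are therefore at least $d^{-D-1}$, and

$$\|y-\bar x\mathbf 1\|_1\le d^{D+1}(2/d)^t\|x\|_1.$$

So push-sum needs only $O(D+\log(1/\epsilon))$ rounds. It has $\ell^\infty$ gain $1$, which shows that the restriction $p<\infty$ is necessary.

### C. Linear updates on a known graph

Let $G'$ be the line digraph of the preceding graph. Its agents are the edges of that graph, and $(a\to b)$ sends to every $(b\to c)$. It has out-degree $d$ and diameter at most $D+1$.

Give all agents the same label, which may be a trusted description of $G'$. Let them compute the coefficients of an update $\zeta\leftarrow W\zeta$, deterministically and independently of the data. Each receiver may choose any real coefficient for each incoming edge, as a function of its state and the sender's message. We claim that if $W\mathbf 1=\mathbf 1$ and $\mathbf 1^TW=\mathbf 1^T$ on $G'$, then

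$$\delta:=\|W-J\|_2\ge1-2d^{1-D}.$$

All out-neighbours of an agent $j$ have the same in-neighbours. They are therefore always in the same state, and they give $j$ the same coefficient $w_j$. The column sums force $W_{jj}=1-dw_j$, and the row sums force $dw_i=\sum_{j\to i}w_j$. Since $z_1,\dots,z_{D-1}$ have in-degree one, the weight of $(z_{D-1}\to c_1)$ is $d^{1-D}$ times that of $(z_0\to z_1)$.

On the other hand, $dw_i=v^T(I-W)v$ for $v=(I-J)e_i$, and $\|v\|$ does not depend on $i$. Hence $dw_i/\|v\|^2\in[1-\delta,1+\delta]$ for every $i$. If $\delta<1$, this gives $(1-\delta)/(1+\delta)\le d^{1-D}$, which proves the claim.

## VI. Conclusion

A broadcast protocol that preserves sums and nonnegativity on every network can do no more than stop a simple random walk. Hitting times therefore determine the cost of conservative averaging on each graph. For $\rho\le\sqrt{\mu L}$ and high accuracy, they also determine the cost of ADMM built on it, up to logarithmic factors. It remains open to remove these factors and to find the complexity for larger penalties.

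## Appendix

### A. Proof of Lemma 1

Write $M=FQ^r$, where $Q=\frac1{16t}\sum_{s=1}^{16t}P^s$ and $F$ is the nonnegative column-stochastic matrix of steps 3 and 4.

*Mixing.* We use the familiar link between mixing and hitting large sets (see [16]). Every set with at least $n/2$ agents is hit within $t$ steps with probability at least $1/4$, from any start. Its expected hitting time is thus at most $4t$.

Fix $U\subseteq V$ and let $\phi_a=\sum_{i\in U}Q_{ia}$. Telescoping gives $\|P^T\phi-\phi\|_\infty\le1/(16t)$. Let $\lambda$ be a median of the entries of $\phi$, and let $\tau$ be the hitting time of either $\{\phi\le\lambda\}$ or $\{\phi\ge\lambda\}$. Optional stopping gives

$$|\mathbb E_a\phi_{\xi_\tau}-\phi_a|\le\frac{\mathbb E_a\tau}{16t}\le\frac14.$$

Hence $|\phi_a-\lambda|\le1/4$ for all $a$. Any two columns of $Q$ are therefore within $1/2$ in total variation, so $Q$ contracts zero-sum vectors by $1/2$ in $\ell^1$. For all real $x$,

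$$\|M(x-\bar x\mathbf 1)\|_1\le2^{-r}\cdot2\|x\|_1\le2\epsilon\|x\|_1.\tag{4}$$

*Filling.* During stage $\ell$, define the deficit $\Delta=\sum_i(1-2^{-\ell}-\hat v_i)$. Its terms are nonnegative. The total weight is $n$, so the moving weight is at least $n2^{-\ell}$.

Let $\beta$ be the maximum of $\epsilon n$ and the final deficit of the previous stage, taking the latter to be zero when $\ell=1$. The stage starts with $\Delta\le\beta+n2^{-\ell}$.

Divide the stage into $2r$ blocks of $t$ rounds. Consider a block that changes the deficit from $\Delta$ to $\Delta'$, and let $S$ be the set of agents with $\hat v_i<1-2^{-\ell}$ at its end. Each such agent lacks at most $2^{-\ell}$ more than it did at the end of the previous stage. Hence

$$\Delta'\le\beta+2^{-\ell}|S|.$$

If $|S|<\epsilon n$, then $\Delta'\le|S|\le\beta$.

Suppose instead that $|S|\ge\epsilon n$. So far in this stage, the agents of $S$ have parked all the weight that reached them. Weight still moving at the end of the block has therefore followed a $t$-step walk avoiding $S$. Since $t\ge H_\epsilon$, at least a fraction $|S|/(2n)$ of the moving weight was parked during the block. Thus

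$$\Delta-\Delta'\ge\tfrac12\,2^{-\ell}|S|\ge\tfrac12(\Delta'-\beta).$$

In both cases $(\Delta'-\beta)^+\le\frac23(\Delta-\beta)^+$. As $(2/3)^{2r}\le2^{-r}$, the stage ends with deficit at most $\beta+n2^{-\ell-r}$. By induction over the stages, the final deficit is at most $\epsilon n+n2^{-r}$. At the end, therefore,

$$\sum_iv_i=\sum_i(1-\hat v_i)\le\epsilon n+2n2^{-r}\le3\epsilon n.$$

The input $x=\mathbf 1$ produces the output $v+\hat v$, so $\|M\mathbf 1-\mathbf 1\|_1\le6\epsilon n$. Together with (4), this gives $\|Mx-\bar x\mathbf 1\|_1\le8\epsilon\|x\|_1$. ∎

### B. Some intermediate results

**Lemma 2.** *If $\mathbb P_a(\tau_S\le t)\ge\alpha|S|/n$ for all $a$ and all $S$ with $|S|\ge\epsilon n$, where $\alpha>0$, then $H_\epsilon\le\lceil1/\alpha\rceil t$.*

*Proof.* By the Markov property, $\mathbb P_a(\tau_S>\lceil1/\alpha\rceil t)\le e^{-|S|/n}\le1-|S|/(2n)$. ∎

**Lemma 3.** *In the setting of Theorem 1, let $g\ge0$ be an integer vector with largest entry $q\ge1$. Suppose the protocol has $\ell^p$ gain $K$, $1\le p<\infty$, on all networks with at most $2nq$ agents. Then, with $g^t$ as in (3),*

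$$\sum_ig_i|y_i|^p\le K^p\sum_j(g^t_j+t)\,x_j^p.$$

*Proof.* Define $h^0=g$ and $h^{s+1}=\max\{g,\lceil P^Th^s\rceil\}$. Induction gives

$$h^s\le h^{s+1},\qquad h^s\le q\mathbf 1,\qquad h^s\le g^s+s\mathbf 1.$$

*Step 1: Construction.* Create copies $(j,c)$ of each agent $j$, for $1\le c\le h^t_j$. The *level* of $(j,c)$ is the least $s$ with $c\le h_j^s$. Each copy of $j$ receives the label and input of $j$, and has $d_j$ outgoing slots.

For every edge $j\to i$ of $G$, each copy of $i$ of level $s<t$ requests one edge from a copy of $j$ of level at most $s+1$. For fixed $j$, the number of requests made at levels up to $s$ is

$$\sum_{i:\,j\to i}h_i^s=d_j(P^Th^s)_j\le d_jh_j^{s+1}.$$

The right side counts the slots on copies of $j$ of level at most $s+1$. All requests can therefore be met by serving them in order of level, each with a free slot of lowest level.

Add a directed cycle of $nq$ auxiliary agents with input zero and arbitrary labels. Connect the unused slots of each copy to distinct auxiliary agents. Give each copy of level $t$ one incoming edge from an auxiliary agent.

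The resulting graph $\widetilde G$ has at most $2nq$ agents and no loops or parallel edges. Every copy has the same out-degree as its original.

*Step 2: $\widetilde G$ is a disjoint union of networks.* Let $U$ be a nonempty set of copies, containing $\nu_j$ copies of $j$. Since $G$ is strongly connected, either of the inequalities $\nu\ge P^T\nu$ and $\nu\le P^T\nu$ forces $\nu$ to be constant, and hence forces equality.

Suppose no edge enters $U$. Then $U$ contains no copy of level $t$, and all its requests are served inside $U$. Thus $\sum_{i:\,j\to i}\nu_i\le d_j\nu_j$ for every $j$. Equality follows, so these requests use every slot of $U$, and no edge leaves $U$.

Suppose no edge leaves $U$. A copy receives at most one edge from the copies of any given $j$, so $d_j\nu_j\le\sum_{i:\,j\to i}\nu_i$ for every $j$. Equality follows again. Each member of $U$ therefore receives an edge from inside $U$ for every in-neighbour of its original. Such a copy has level below $t$ and has no other incoming edges, so no edge enters $U$.

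If an edge joined two different strong components of $\widetilde G$, there would be a source component with an outgoing edge and a different sink component with an incoming edge. The auxiliary agents lie in a single component, so one of these two would consist only of copies. This contradicts the preceding two paragraphs. Finally, every agent has an out-neighbour, so each component has at least two agents.

*Step 3: Comparison.* After round $k$, every copy of level at most $t-k$ has the same state as its original. This holds for $k=0$. For the inductive step, the in-neighbours of a copy of level at most $t-k-1$ correspond bijectively to those of its original, and they have level at most $t-k$.

In particular, the $g_i$ copies of $i$ of level zero all output $y_i$. Summing the $p$th powers of the gain bound over the components of $\widetilde G$ gives

$$\sum_ig_i|y_i|^p\le K^p\sum_jh_j^t\,x_j^p.$$

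The lemma follows from $h^t\le g^t+t\mathbf 1$. ∎

### C. Proof of Theorem 1

Let $g\ge0$ be a nonzero real vector. The recursion (3) is monotone and positively homogeneous. Apply Lemma 3 to $\lfloor Ng\rfloor$, divide by $N$ and let $N\to\infty$. This gives

$$g^T|y|^p\le K^p(g^t)^Tx^p=\max_{R\in\mathcal K_t(G)}K^pg^TRx^p,\tag{5}$$

where the equality is backward induction for finite-horizon optimal stopping.

The set $\{K^pRx^p-z:R\in\mathcal K_t(G),\ z\ge0\}$ is closed and convex. Any linear functional bounded above on it has nonnegative coefficients. By (5), no such functional strictly separates $|y|^p$ from the set. This proves part 1.

A conservative protocol has $\ell^1$ gain $1$, so $y\le Rx$ for some $R\in\mathcal K_t(G)$. Both sides have sum $\mathbf 1^Tx$, so they are equal. This proves part 2.

For the converse, label the agents of $G$ by their names, and let $\sigma$ be a stopping time that defines $R$. Let each piece of the input carry the sequence of labels it has visited. Its holder keeps a fraction equal to the conditional probability that $\sigma$ stops now, given this sequence and no earlier stop. The holder keeps everything if that conditioning event is impossible in $G$. The remainder is split equally among the out-neighbours by one broadcast.

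All pieces stop within $t$ rounds. The protocol is conservative on every labelled network, and its output on $G$ is $Rx$. ∎

### D. Proofs of Theorem 2 and Proposition 1

*Theorem 2.* Take an $\epsilon$-accurate conservative protocol with $t$ rounds, and apply Theorem 1 to each input $e_a$. A stopping time may depend on the starting point, so the $n$ outputs are the columns of a single $R\in\mathcal K_t(G)$ with $\|R-J\|_1\le\epsilon$. Together with the converse in Theorem 1, this proves the formula for $T_\epsilon$.

Each column of $R$ is within $\epsilon/2$ of uniform in total variation. For $|S|\ge\epsilon n$, it follows that

$$\mathbb P_a(\tau_S\le t)\ge(Re_a)(S)\ge\frac{|S|}n-\frac\epsilon2\ge\frac{|S|}{2n}.$$

Hence $t\ge H_\epsilon$. The upper bound follows from Lemma 1. ∎

*Proposition 1.* Apply Lemma 3 with $x=e_a$ and with $g$ equal to $q$ times the indicator of $S$. Then $g^t_a=q\,\mathbb P_a(\tau_S\le t)$, so

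$$\sum_{i\in S}|y_i|^p\le K^p\big(\mathbb P_a(\tau_S\le t)+t/q\big).\tag{6}$$

In both parts, accuracy gives $y(S)\ge|S|/(2n)$ whenever $|S|\ge\epsilon n$.

For part 1, convexity bounds the left side of (6) below by $|S|(2n)^{-p}$. Let $q\to\infty$ and apply Lemma 2.

For part 2, take $p=K=1$ and $q=\lfloor N/(2n)\rfloor$. If $t\le\epsilon q/4$, then (6) gives $\mathbb P_a(\tau_S\le t)\ge|S|/(4n)$, and Lemma 2 gives $H_\epsilon\le4t$. ∎

### E. Proof of Theorem 3

**Part 1.** Fix $b=e_a$, so that $X^*=\mathbf 1/n$. Put $\theta=\rho/L\le1$ and $Z^j=b-A^j/L-\theta Y^j$. Then $Z^0=e_a$, $Y^0=0$, and (1) becomes

$$\theta X^{j+1}=\frac{\theta}{1+\theta}Z^j+\frac{2\theta}{1+\theta}(\theta Y^j),\qquad
Z^{j+1}=\frac1{1+\theta}Z^j+\frac{1-\theta}{1+\theta}(\theta Y^j).\tag{7}$$

By induction, $X^j$, $Y^j$ and $Z^j$ are nonnegative. Theorem 1 then gives $Y^j=R_jX^j$ with $R_j\in\mathcal K_B(G)$.

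We interpret (7) as the motion of a particle that starts idle at $a$. In each iteration, it is active with probability $\theta/(1+\theta)$ if it was idle before, and with probability $2\theta/(1+\theta)$ if it was active before. Otherwise it is idle and stays in place. When active in iteration $j$, it follows the walk for at most $B$ steps, using the stopping rule of $R_j$.

By (7), $Z^j_i$ and $\theta Y^j_i$ are the probabilities of ending iteration $j$ at $i$ while idle and while active, respectively.

Let $\eta=\max\{\epsilon,1/n\}\le1/2$. The accuracy assumption forces $k\ge1$, and (7) gives

$$e^{-\theta k}\le(1+\theta)^{-k}\le X_a^k\le\frac1n+\frac\epsilon2\le\frac{3\eta}2\le\frac34.$$

Let $N_k$ be the number of active iterations among the first $k$. Each iteration is active with conditional probability at most $2\theta$, so $\mathbb E\,2^{N_k}\le(1+2\theta)^k\le2^{3\theta k}$. Markov's inequality yields

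$$\mathbb P(N_k>18\theta k)\le2^{-15\theta k}\le e^{-10\theta k}\le\Big(\frac34\Big)^9\frac{3\eta}2\le\frac\eta8.$$

Let $|S|\ge\epsilon n$, so that $|S|/n\ge\eta$, and put $t=B\lfloor18\theta k\rfloor$. By (7), $X^k\le2(Z^{k-1}+\theta Y^{k-1})$, which is twice the law of the particle's position after $k-1$ iterations. Its path is an initial segment of a simple random walk from $a$, of length at most $BN_k$. Therefore

$$\frac{|S|}{2n}\le X^k(S)\le2\Big(\mathbb P_a(\tau_S\le t)+\frac\eta8\Big).$$

Thus $\mathbb P_a(\tau_S\le t)\ge|S|/(8n)$ for every $a$. Lemma 2 gives $H_\epsilon\le8t\le144\,\theta kB$.

**Part 2, lower bound.** Write $\Gamma=\|X^*-A^*/\rho\|$. Use the problems of part 1. If $m>1$, add coordinates with objective $\frac L2x^2$, which remain zero throughout. On these problems $\Gamma\le1+L/\rho\le2L/\rho$. The required accuracy then gives an $\ell^1$ error of at most $\sqrt n\,\epsilon\Gamma\le1/(2n)$. Part 1 applies with $1/n$ in place of $\epsilon$.

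**Part 2, upper bound.** Let $\Pi$ be the proximal map of $f/\rho$. We use [18, Theorem 1]: if $f$ is $\mu$-strongly convex and $L$-smooth, then $2\Pi-I$ is Lipschitz with constant

$$\max\Big\{\frac{L-\rho}{L+\rho},\ \frac{\rho-\mu}{\rho+\mu}\Big\}.$$

For $\rho\le\sqrt{\mu L}$, the maximum is the first term. Since $2J-I$ is orthogonal, the map

$$\Phi(\Xi)=(2J-I)\Pi(\Xi)+(I-J)\Xi=\tfrac12\Xi+\tfrac12(2J-I)(2\Pi(\Xi)-\Xi)$$

is a contraction with factor $1-\gamma$, where $\gamma=\rho/(L+\rho)$. Its fixed point is $\Xi^*=X^*-A^*/\rho$, and $\Pi(\Xi^*)=X^*$. Also $\|X^*\|\le\Gamma$, because $JA^*=0$.

Run Algorithm 1 with $t=H$ and $r=\lceil\log_2(144\sqrt n/(\gamma\epsilon))\rceil$. The assumed bound on $\epsilon$ gives $r=O(\log(1/\epsilon))$. By Lemma 1,

$$\omega:=\|M-J\|_2\le\sqrt n\,\|M-J\|_1\le\gamma\epsilon/18.$$

Put $\Xi^k=JX^k-A^k/\rho$ and $\mathcal E^k=(M-J)X^k$. Since $M$ preserves sums, $JA^k=0$, and (1) reads

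$$X^{k+1}=\Pi(\Xi^k+\mathcal E^k),\qquad \Xi^{k+1}=(2J-I)X^{k+1}+(I-J)\Xi^k+\mathcal E^{k+1}.$$

Let $\psi_k=\|\Xi^k-\Xi^*\|$, so that $\psi_0=\Gamma$. As $\Pi$ is nonexpansive,

$$\|X^{k+1}-X^*\|\le\psi_k+\omega\|X^k\|,\qquad
\psi_{k+1}\le(1-\gamma)\psi_k+\omega\big(\|X^k\|+\|X^{k+1}\|\big).$$

Since $6\omega\le\gamma$, induction gives $\psi_k\le\Gamma$ and $\|X^k\|\le3\Gamma$ for all $k$. Consequently,

$$\|X^{k+1}-X^*\|\le\Big((1-\gamma)^k+\frac{6\omega}\gamma+3\omega\Big)\Gamma\le\Big((1-\gamma)^k+\frac\epsilon2\Big)\Gamma.$$

So $O((L/\rho)\log(1/\epsilon))$ iterations suffice, each using $2r(r+8)H$ rounds. ∎

### F. Proof of Proposition 2

Under (2), the vector $(d_iw_i)_i$ evolves by the matrix $(I+P)/2$ and has sum $1/2$. It converges to $\pi/2$, where $\pi$ is the stationary distribution of the walk. Hence $W=(I+W')/2$, where $W'=I-(I-P)\operatorname{diag}(\pi)$ is nonnegative and doubly stochastic. Using $\|W'\|_2\le1$, we obtain

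$$\|Wz\|^2\le\|z\|^2-\tfrac12z^T(I-W')z=\|z\|^2-\tfrac14\sum_{i,j}P_{ij}\pi_j(z_i-z_j)^2.\tag{8}$$

We bound the last sum by a flow argument in the style of [19]. Definition 3, applied to single agents, shows that every expected hitting time is at most $2nH$. Round trips between any two agents therefore occur at long-run rate at least $1/(4nH)$.

Give the edge $j\to i$ capacity $P_{ij}\pi_j$, which is the long-run frequency with which the walk uses it. Each round trip crosses every cut separating its two agents, so every directed cut has capacity at least $1/(4nH)$.

Let $z\ne0$ have sum zero, and put $\Lambda=\max_iz_i-\min_iz_i$, so that $\|z\|^2\le n\Lambda^2/4$. By the max-flow min-cut theorem, a flow of value $1/(4nH)$ can be sent along simple paths from a maximizer of $z$ to a minimizer. By Cauchy–Schwarz, the squared increments of $z$ along each path sum to at least $\Lambda^2/n$. Therefore

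$$\sum_{i,j}P_{ij}\pi_j(z_i-z_j)^2\ge\frac{\Lambda^2}{4n^2H}\ge\frac{\|z\|^2}{n^3H}.$$

With (8), this gives $\|W-J\|_2^2\le1-1/(4n^3H)$, which implies the first claim. The second follows from $\|W^B-J\|_1\le\sqrt n\,\|W-J\|_2^B$ and the bound $T_\epsilon\ge H$ for $\epsilon\le1/n$. ∎
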